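# Sharp Perturbation Bounds and a Polynomial Reduction to Discounted Games for Zero-Sum Stopping Games with Probability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stopping games with finite action sets and positive rewards, in which player 1 maximizes the probability that the total reward reaches a threshold. No absorption condition is imposed. First, for countably many states, suppose that the transition probabilities out of state $i$ are multiplied by factors in $[\alpha_i,\beta_i]$ and that $K=\prod_i\beta_i/\alpha_i<\infty$. We prove that the old and new values satisfy $u^K\le u'\le u^{1/K}$ at every threshold, and that $K$ is the best possible exponent. Second, for finite games with rational data, we compute the risk probability $1-u$ with relative error $\epsilon$, together with an $\epsilon$-Nash equilibrium, by solving discounted games. Their number and size are polynomial in $1/\epsilon$ and the binary input length, and the threshold is not relaxed. This gives a fully polynomial-time approximation scheme when one player has no choice of actions or the number of states is fixed. It gives one for all finite games when combined with a recently announced algorithm for discounted games.

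## 1. Introduction

Under the probability criterion, a player in a stochastic game (Shapley, 1953) is judged by the chance that the accumulated reward reaches a level $\lambda^*$ before the state enters a target set. Huang et al. (2017) established the Shapley equation for this criterion. Wen et al. (2026) added the option to quit. They proved the existence of the value and of a Nash equilibrium under almost sure absorption. Under a Lyapunov condition, they also bounded the error of truncating the state space and gave a value-iteration algorithm.

These works add the remaining threshold to the state. Truncation reduces the physical states to some number $n$, but it leaves at least $\lambda^*/\min r$ thresholds, which is exponential in the length of the data. This causes two difficulties.

The first concerns errors in the model. For stationary laws and expected payoffs, relative errors $\delta$ in the transition probabilities have an effect of order $n\delta$, however slowly the chain moves (O'Cinneide, 1993; Solan, 2003; see Chatterjee, 2012, for parity games). Applied to the enlarged state space, such bounds acquire the number of thresholds as a factor. Horizon-independent estimates for finite-horizon decision processes occur in the learning analyses of Li et al. (2021) and Zhang et al. (2022). We know of no threshold-uniform bound for the probability criterion without a quantitative absorption condition.

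The second concerns computation. Exact comparison of the value with a rational number is PSPACE-hard already for one player (Haase and Kiefer, 2015). The schemes of Halman et al. (2009) and Gopalan et al. (2011) compress monotone value functions, but their cost grows with the number of stages, which here can be exponential. Replacing the threshold by an Erlang variable (Carr, 1998; Asmussen et al., 2002) reduces the number of stages. However, it blurs the threshold, and the value is discontinuous in the threshold.

We resolve both difficulties from one observation: along any play the remaining threshold decreases, so the value attached to each physical state can only increase. Our contributions are the following.

First, we prove a comparison theorem (Theorem 3.2) for countably many states. If the probabilities out of state $i$ change by factors in $[\alpha_i,\beta_i]$ and $K=\prod_i\beta_i/\alpha_i<\infty$, then
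$$u(i,\lambda)^K\le u'(i,\lambda)\le u(i,\lambda)^{1/K}\qquad\text{for all }i,\lambda .$$
Each state is charged once, however often it is visited. The exponent is optimal, and the bound remains informative when $u$ is near $0$ or $1$. If the rewards are bounded away from zero, the unperturbed equilibrium strategies secure these bounds even against history-dependent perturbations.

Second, for finite games with rational data, we replace the threshold by a random clock that ticks only polynomially often. We bound the resulting error at the exact threshold, including at jumps of the value (Theorem 4.3).

Third, for the same games, we give an algorithm (Theorem 5.1) that returns the value and strategies for both players with error at most $\epsilon(\min\{u,1-u\}+2^{-s})$. Apart from calls to a solver for discounted games, it runs in time polynomial in the input length, $s$ and $1/\epsilon$. Corollary 5.2 removes the additive term for the risk probability $1-u$ and lists the cases in which the whole computation is polynomial. The degree of the polynomial is high, and we make no claim of practical efficiency.

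Section 2 describes the model, and Section 3 proves the comparison theorem. Section 4 studies the clock games, Section 5 gives the algorithm, and Section 6 treats a queue.

## 2. Game Model

We use the model of Wen et al. (2026),
$$\mathcal G=\{S,D,(A(i),B(i))_{i\in S},p,r,g^1,g^2,\lambda^*\}.$$
The state space $S$ is countable, $D\subset S$ is the target set, and the action sets are finite and nonempty. The transition kernel is $p(j|i,a,b)$. The reward $r\ge0$ is strictly positive on $D^c$, and the terminal rewards satisfy $g^1,g^2\ge0$.

The position at time $t$ is $(i_t,\lambda_t)$. The game ends if $i_t\in D$. Otherwise either player may end it by quitting. Player 1 then receives $g^1(i_t)$ if he quits, and $g^2(i_t)$ if only player 2 quits. If nobody quits, actions $a_t,b_t$ are chosen simultaneously and player 1 receives $r_t=r(i_t,a_t,b_t)$. The next state is drawn from $p$, and $\lambda_{t+1}=\lambda_t-r_t$.

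A strategy consists of a history-dependent randomized policy and a stopping time. The policies generate an infinite path, on which the stopping times are evaluated. Player 1 *succeeds* if his receipts, including any terminal reward, reach $\lambda_0$ at a finite time. He maximizes the probability of success, and player 2 minimizes it. Under almost sure absorption this is the criterion of Wen et al. (2026).

A strategy pair is an $\epsilon$-Nash equilibrium if each strategy guarantees the value up to $\epsilon$. We work with a given initial position; initial distributions are handled by averaging.

Define
$$W_1:=\{(i,\lambda):\lambda\le0,\text{ or }i\in D^c\text{ and }\lambda\le g^1(i)\},$$
$$W_2:=\{(i,\lambda)\notin W_1: i\in D\text{ or }\lambda>g^2(i)\}.$$
Positions in $W_1\cup W_2$ are called *decided*. For $\lambda'\le\lambda$,
$$(i,\lambda)\in W_1\Rightarrow(i,\lambda')\in W_1,\qquad (i,\lambda')\in W_2\Rightarrow(i,\lambda)\in W_2. \tag{2.1}$$

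Let $\tau^k_*$ be the entrance time of $W_k$, and put $E:=\{\tau^1_*<\tau^2_*\}$. At an undecided position we have $g^1(i)<\lambda\le g^2(i)$. Hence, if player 1 uses $\tau_*^1$, he succeeds on $E$ whatever stopping time player 2 uses. If player 2 uses $\tau^2_*$, player 1 can succeed only on $E$. We therefore fix these two stopping times and study $\mathbb P(E)$.

Write $\operatorname{val}$ for the value of a matrix game with rows $a$ and columns $b$. For $f:S\times\mathbb R\to[0,1]$, let $\mathcal Lf:=1$ on $W_1$ and $\mathcal Lf:=0$ on $W_2$. At undecided positions let
$$\mathcal Lf(i,\lambda):=\operatorname{val}\Big[\sum_jp(j|i,a,b)\,f(j,\lambda-r(i,a,b))\Big].\tag{2.2}$$

**Lemma 2.1.** *The functions $\mathcal L^t\mathbf 1_{W_1}$ increase to a solution $u$ of $u=\mathcal Lu$. Each $u(i,\cdot)$ is nonincreasing, and $u(i,\lambda)$ is the value of the game from $(i,\lambda)$.*

*Proof.* The operator $\mathcal L$ preserves order and commutes with increasing limits. By (2.1), it also preserves monotonicity in $\lambda$. Backward induction shows that player 1 can guarantee $\mathcal L^t\mathbf 1_{W_1}$ for every $t$.

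Let $\phi_u,\psi_u$ be stationary policies that play optimally in (2.2) with $f=u$. Under $\psi_u$, the process $u(i_t,\lambda_t)$, stopped at $\tau^1_*\wedge\tau^2_*$, is a nonnegative supermartingale. Thus $\mathbb P(E)\le u(i,\lambda)$ for every policy of player 1. ∎

## 3. Assumption and Comparison Theorem

A *perturbation* of $p$ is a family of transition laws $p'_t(\cdot|h_t,a,b)$, which may depend on the whole history $h_t$. We write $\mathbb P'$ for the resulting law of the play.

**Assumption 3.1.** There are numbers $0<\alpha_i\le1\le\beta_i$, $i\in D^c$, such that
$$\alpha_i\,p(j|i,a,b)\le p'_t(j|h_t,a,b)\le\beta_i\,p(j|i,a,b)\qquad\text{whenever }i_t=i,$$
and $K:=\prod_{i\in D^c}\kappa_i<\infty$, where $\kappa_i:=\beta_i/\alpha_i$.

We transform $u$ by functions that have a corner at the current value of each state. For $y,z\in(0,1]$ set
$$\kappa_\lambda(z):=\prod_{j\in D^c:\ u(j,\lambda)<z}\kappa_j,\qquad F^\pm_\lambda(y):=\exp\Big(-\int_y^1\kappa_\lambda(z)^{\pm1}\frac{dz}z\Big),\qquad F_\lambda^\pm(0):=0 .$$
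Since $1\le\kappa_\lambda\le K$,
$$y^K\le F^+_\lambda(y)\le y\le F_\lambda^-(y)\le y^{1/K}.\tag{3.1}$$
If $\lambda'\le\lambda$, then $u(j,\lambda')\ge u(j,\lambda)$ for all $j$, so $\kappa_{\lambda'}\le\kappa_\lambda$. Consequently
$$F^+_{\lambda'}\ge F^+_\lambda,\qquad F^-_{\lambda'}\le F^-_\lambda .\tag{3.2}$$
The next lemma shows that the corners absorb the perturbation. By (3.2), their motion during the play costs nothing.

**Lemma 3.1.** *Let $i\in D^c$ and $y=u(i,\lambda)$. Let $P,P'$ be probability measures with $\alpha_iP\le P'\le\beta_iP$, and let $Y$ be a random variable with values in $[0,1]$.*

*(a) If $\mathbb E_PY\ge y$, then $\mathbb E_{P'}F^+_\lambda(Y)\ge F^+_\lambda(y)$.*

*(b) If $\mathbb E_PY\le y$, then $\mathbb E_{P'}F^-_\lambda(Y)\le F^-_\lambda(y)$.*

*Proof.* If $y\in\{0,1\}$, either the conclusion is trivial or $Y=y$ almost surely under both measures. So let $0<y<1$. For almost every $z$,
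$$(F_\lambda^\pm)'(z)=\kappa_\lambda(z)^{\pm1}\exp\Big(-\int_z^1\big(\kappa_\lambda(x)^{\pm1}-1\big)\frac{dx}x\Big).$$
Both factors are nondecreasing for the sign $+$ and nonincreasing for the sign $-$. Hence $F^+_\lambda$ is convex and $F_\lambda^-$ is concave. The second factor is continuous, and $\kappa_\lambda(y+)\ge\kappa_i\,\kappa_\lambda(y-)$.

(a) Let $c>0$ be the left derivative of $F^+_\lambda$ at $y$. The right derivative is at least $\kappa_ic$, so
$$F^+_\lambda(Y)-F^+_\lambda(y)\ge c\,[\kappa_i(Y-y)^+-(y-Y)^+].$$
The $P'$-expectation of the right side is at least
$$c\,[\kappa_i\alpha_i\mathbb E_P(Y-y)^+-\beta_i\mathbb E_P(y-Y)^+]=c\beta_i(\mathbb E_PY-y)\ge0.$$

(b) Let $c>0$ be the right derivative of $F^-_\lambda$ at $y$. The left derivative is at least $\kappa_ic$, so
$$F^-_\lambda(Y)-F^-_\lambda(y)\le c\,[(Y-y)^+-\kappa_i(y-Y)^+].$$
The $P'$-expectation of the right side is at most $c\beta_i(\mathbb E_PY-y)\le0$. ∎

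**Theorem 3.2 (Comparison Theorem).** *Suppose Assumption 3.1 holds, and fix an initial position $(i,\lambda)$.*

*(a) If player 2 uses $\psi_u$, then $\mathbb P'(E)\le u(i,\lambda)^{1/K}$ for every policy of player 1.*

*(b) If $r$ is bounded away from zero on $D^c$ and player 1 uses $\phi_u$, then $\mathbb P'(E)\ge u(i,\lambda)^K$ for every policy of player 2.*

*(c) If $p'$ is a stationary kernel $p'(j|i,a,b)$ and $u'$ is the value of the corresponding game, then*
$$u(i,\lambda)^K\le u'(i,\lambda)\le u(i,\lambda)^{1/K},\qquad |u'(i,\lambda)-u(i,\lambda)|\le e^{-1}\log K .\tag{3.3}$$

*Proof.* Let $X_t^\pm:=F^\pm_{\lambda_t}(u(i_t,\lambda_t))$, stopped at $\tau^1_*\wedge\tau^2_*$. By (3.1), $X^\pm$ equals $1$ on $W_1$ and $0$ on $W_2$.

Condition on a history up to a time $t<\tau^1_*\wedge\tau^2_*$. Let $P$ and $P'$ be the laws of $(a_t,b_t,i_{t+1})$ under $p$ and $p'$, with the same mixed actions. Then $\alpha_{i_t}P\le P'\le\beta_{i_t}P$. Put $Y:=u(i_{t+1},\lambda_{t+1})$.

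(a) The choice of $\psi_u$ gives $\mathbb E_PY\le u(i_t,\lambda_t)$. By (3.2) and Lemma 3.1(b),
$$\mathbb E_{P'}X^-_{t+1}\le\mathbb E_{P'}F^-_{\lambda_t}(Y)\le X^-_t .$$
Thus $X^-$ is a nonnegative $\mathbb P'$-supermartingale, and $\mathbb P'(E)\le X_0^-\le u(i,\lambda)^{1/K}$.

(b) In the same way, Lemma 3.1(a) shows that $X^+$ is a $\mathbb P'$-submartingale. The position is decided within a bounded number of steps. Hence $\mathbb P'(E)\ge X_0^+\ge u(i,\lambda)^K$.

(c) Part (a) gives $u'\le u^{1/K}$. The kernel $p$ is a perturbation of $p'$ with constants $1/\beta_i$ and $1/\alpha_i$, and so with the same $K$. Therefore $u\le(u')^{1/K}$ as well. Finally, for $0<y<1$ the derivative of $x\mapsto y^{e^x}$ has the form $z\log z$ with $z\in(0,1)$. Its absolute value is at most $1/e$, which gives the second bound. ∎

In particular, under the hypotheses of (b) and (c), the pair $(\phi_u,\tau_*^1;\psi_u,\tau^2_*)$ is a $(2e^{-1}\log K)$-Nash equilibrium of the perturbed game at every threshold.

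**Proposition 3.3.** *For any $\kappa_1,\dots,\kappa_n\ge1$, neither power bound in (3.3) holds for all games if $K$ is replaced by a smaller positive number.*

*Proof.* Take states $0,1,\dots,n,\top$, with $D=\{0\}$ and a single action for each player. Let $r\equiv1$ and $\lambda^*=n+1$. Put $g^2\equiv\lambda^*$, $g^1(\top)=\lambda^*$, and $g^1=0$ elsewhere. From $i\in\{1,\dots,n\}$ the chain moves to $i-1$ with probability $q$, and otherwise to $\top$. Then $u(n,\lambda^*)=1-q^n$.

At state $i$, replace $q$ by $\kappa_iq/(1-q+\kappa_iq)$. Assumption 3.1 holds with $\alpha_i=(1-q+\kappa_iq)^{-1}$ and $\beta_i=\kappa_i\alpha_i$. As $q\downarrow0$, we have $\log u'(n,\lambda^*)/\log u(n,\lambda^*)\to K$. Exchanging the two kernels treats the other bound. ∎

**Remark 3.4.** (a) The ratio $u'/u$ admits no threshold-uniform bound. One state with unit reward and absorption probability $q$ has value $(1-q)^{\lambda-1}$ at integers $\lambda\ge1$, when quitting is useless.

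(b) The sign of the rewards is essential. Suppose they are independent fair $\pm1$ variables and only player 1 may quit. Then he reaches every threshold almost surely. An arbitrarily small negative drift makes the value tend to $0$ as $\lambda\to\infty$.

(c) Suppose $S$ is finite and $|D^c|=n$. Suppose also that there are $N_p$ positive transition probabilities, all at least $p_{\min}$. For $\epsilon,\eta\in(0,1)$, draw $\lceil27n^2\log(2N_p/\eta)/(p_{\min}\epsilon^2)\rceil$ transitions from each triple $(i,a,b)$. By the Chernoff bound, with probability at least $1-\eta$ all empirical frequencies have relative error at most $\epsilon/(3n)$. Then $K\le e^\epsilon$, so one sample serves all thresholds.

If infinitely many states are perturbed by the same amount, $K$ is infinite. A Lyapunov function for the unperturbed kernel alone then suffices.

**Corollary 3.5.** *Suppose $w\ge1$ and $\rho\le1$ satisfy*
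$$\sum_{j\in D^c}p(j|i,a,b)w(j)\le\rho w(i)\qquad\text{for all } i\in D^c,\ a,\ b.\tag{3.4}$$
*Suppose $C_N:=\{j\in D^c:w(j)\le N\}$ is finite. Let $p'$ be a kernel satisfying the inequalities of Assumption 3.1 on $C_N$, and arbitrary elsewhere. Then, for all $i\in C_N$ and $\lambda>0$,*
$$|u'(i,\lambda)-u(i,\lambda)|\le\frac{w(i)}N+\frac1e\sum_{j\in C_N}\log\kappa_j .$$

*Proof.* Form two modified games. In the first, add $D^c\setminus C_N$ to the target set. In the second, put $g^1=\lambda$ on $D^c\setminus C_N$. For either kernel, the original value at $(i,\lambda)$ lies between the two modified values.

The modified values depend only on transitions out of $C_N$. By (3.3), each changes by at most $e^{-1}\sum_{j\in C_N}\log\kappa_j$ when $p$ is replaced by $p'$.

Under $p$ and any policies, $w(i_t)$, killed on entering $D$, is a nonnegative supermartingale. As in Wen et al. (2026, Proposition 5.3), Ville's inequality bounds the probability of visiting $D^c\setminus C_N$ before $D$ by $w(i)/N$. Hence the two modified values under $p$ differ by at most $w(i)/N$. ∎

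## 4. Clock Games and Finite Approximation

In Sections 4 and 5, $|D^c|=n<\infty$, the set $D$ is merged into one state, and all data are rational. After multiplying by a common denominator, we assume that $r,g^1,g^2,\lambda^*$ are integers. This increases the binary input length $|\mathcal G|$ only polynomially. All thresholds below are integers.

Fix positive integers $s$ and $1/\epsilon$, and set
$$\zeta:=2^{-s},\qquad R:=\lceil\log_2(\lambda^*+1)\rceil,\qquad\gamma:=\frac{\epsilon}{10R},\qquad V:=2(n+1)(s+1),$$
$$J:=\frac V\gamma,\qquad\Delta:=80J\Big\lceil\log_2\frac{2R}{\gamma\zeta}\Big\rceil,\qquad M:=10\Delta J .$$

For $y,y'\in[0,1]$ and $\theta\ge0$, write $y\preceq_\theta y'$ if
$$y+\zeta\le e^\theta(y'+\zeta)\quad\text{and}\quad1-y'+\zeta\le e^\theta(1-y+\zeta).$$
Let $\chi(y):=\log\frac{y+\zeta}{1-y+\zeta}$. This function is increasing, and its range has length at most $2(s+1)$. The following properties are immediate from the definition.

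- **(R1)** We have $y\preceq_\theta y'$ if $y-y'\le\theta(\min\{y',1-y\}+\zeta)$, and also if $\chi(y)-\chi(y')\le\theta$.
- **(R2)** If $y\preceq_\theta y'\preceq_{\theta'}y''$, then $y\preceq_{\theta+\theta'}y''$.
- **(R3)** The relation is preserved by averages, limits and $\operatorname{val}$, because each inequality bounds $y'$ below by an increasing affine function of $y$.
- **(R4)** If $y\preceq_\theta y'$, then $y-y'\le(e^\theta-1)(\min\{z,1-z\}+\zeta)$ for both $z=y$ and $z=y'$.

### 4.1 The Model of the Clock Games

A clock has a *stage* $m\in\{0,\dots,MR\}$, an integer *reading* $\ell$, and a fixed sign $\sigma\in\{+,-\}$. A stage $m<MR$ belongs to *phase* $k=\lfloor m/M\rfloor$. Let $c_m:=2\Delta2^k$ if $m$ is the last stage of phase $k$, and $c_m:=0$ otherwise.

When a reward $r$ is paid, the clock *ticks* with probability
$$q:=\min\{1,r/2^k\},$$
independently of the state transition. Without a tick, it does not change. With a tick, it moves to stage $m+1$ and reading
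$$\ell':=\ell-\max\{r,2^k\}+\sigma c_m .$$
Let $\xi$ be the indicator of a tick. Apart from the correction $\sigma c_m$, the reading falls by
$$\xi\max\{r,2^k\}=r+2^k(\xi-q).\tag{4.1}$$
In phase $0$ we always have $\xi=q=1$. If the initial reading is at most $\lambda^*$, the reading at stage $MR$ is at most
$$\lambda^*-(M-2\Delta)(2^R-1)\le0.\tag{4.2}$$

For a $[0,1]$-valued function $f$, define $\mathcal S^\sigma_mf(\cdot,\ell)$ as the solution $x$ of the following system. Set $x_i=1$ if $(i,\ell)\in W_1$ and $x_i=0$ if $(i,\ell)\in W_2$. Otherwise require
$$x_i=\operatorname{val}\Big[\sum_jp(j|i,a,b)\big((1-q)x_j+qf(j,\ell')\big)\Big],\tag{4.3}$$
where $q$ and $\ell'$ are computed from $r(i,a,b)$.

Since $q\ge2^{-R}$, this is the fixed-point equation of a contraction. It describes an *auxiliary game* that ends at the first tick or decided position. Iterating the contraction and using (2.1) and (R3), we see that $\mathcal S^\sigma_m$ preserves monotonicity in $\ell$ and the relation $\preceq_\theta$.

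The values of the clock games are
$$v^\sigma_{MR}:=\mathbf 1_{W_1},\qquad v_m^\sigma:=\mathcal S_m^\sigma v^\sigma_{m+1}\quad(0\le m<MR).$$

Let $Z^k_t$ be the sum of $\xi-q$ over the steps before time $t$ that start in phase $k$. The clock *fails* at the first time when $|Z^k_t|>\Delta$ for some $k$.

**Lemma 4.1.** *For any nonanticipating choice of actions, the clock fails with probability at most $\gamma\zeta$.*

*Proof.* Fix $k$, and let $Q_t$ be the sum of $q$ over the same steps. For $|\theta|\le1$,
$$\mathbb Ee^{\theta(\xi-q)}\le e^{q(e^\theta-1-\theta)}\le e^{\theta^2q}.$$
Hence $\exp(\theta Z^k_t-\theta^2Q_t)$ is a supermartingale. When $|Z^k_t|$ first exceeds $\Delta$, we have $Q_t\le M+\Delta+1\le2M$. Apply Ville's inequality with $\theta=\pm\Delta/(4M)$ and sum over $k$. The failure probability is at most
$$2Re^{-\Delta^2/(8M)}=2Re^{-\Delta/(80J)}\le\gamma\zeta.\qquad∎$$

### 4.2 Difference between the Values of the Original and Clock Games

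A small error in the reading can matter near a jump of $u$. We show that during each completed phase, unless the clock fails, the threshold passes through a point near which $u$ hardly varies. A safety margin for the next phase can be acquired there at little cost.

Let
$$\Phi(\mu):=\sum_{j\in S}\chi(u(j,\mu)).$$
Every summand is nonincreasing, and the total decrease of $\Phi$ is at most $V$. Call $\mu$ *$k$-flat* if
$$\Phi(\mu-4\Delta2^k)-\Phi(\mu+4\Delta2^k)\le\gamma .$$
At such a point, (R1) gives, for every state $j$,
$$u(j,\mu-4\Delta2^k)\preceq_\gamma u(j,\mu)\preceq_\gamma u(j,\mu+4\Delta2^k).\tag{4.4}$$

**Lemma 4.2.** *If $\mu_0>\dots>\mu_T$ and none of $\mu_0,\dots,\mu_{T-1}$ is $k$-flat, then*
$$\sum_{t<T}\min\{1,(\mu_t-\mu_{t+1})/2^k\}<9\Delta J.$$

*Proof.* Select $\mu_0$. Then repeatedly select the first $\mu_t$, $t<T$, that lies at least $8\Delta2^k$ below the last selected point. The intervals of radius $4\Delta2^k$ around the selected points have disjoint interiors, and $\Phi$ drops by more than $\gamma$ on each. So fewer than $J$ points are selected.

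Consider the steps from one selected point to the next, or to $\mu_T$. All but the last have total length below $8\Delta2^k$. These steps, including the last, therefore contribute at most $8\Delta+1\le9\Delta$ to the sum. ∎

**Theorem 4.3.** *For every state $i$ and $1\le\lambda\le\lambda^*$,*
$$v_0^-(i,\lambda)\preceq_{(R+1)\gamma}u(i,\lambda)\preceq_{(R+1)\gamma}v_0^+(i,\lambda).$$

*Proof.* Run a clock of sign $\sigma$ from stage $0$ and reading $\lambda$. Keep also a virtual threshold, which starts at $\lambda$ and falls by $r_t$ at each step. In each phase $k$, at the first time the virtual threshold is $k$-flat, shift it by $\sigma4\Delta2^k$ before the actions are chosen. Thus there is at most one shift per phase.

Let $\mu_t$ be the virtual threshold at time $t$, after any shift, and let $N_t\le R$ count the shifts made so far. Let $T$ be the first time at which the clock fails, or $(i_t,\mu_t)$ is decided, or $(i_t,\ell_t)$ is decided. By (4.2) and $q\ge2^{-R}$, the time $T$ is almost surely finite, and $m_t<MR$ for $t<T$.

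We claim that
$$\sigma(\mu_T-\ell_T)\ge0\quad\text{if the clock has not failed by time }T.\tag{4.5}$$
In a phase completed without failure, the tick probabilities sum to at least $M-\Delta\ge9\Delta J$. By Lemma 4.2, a shift was made in that phase.

By (4.1), phase $k$ changes $\sigma(\mu-\ell)$ in three ways:

- by $\sigma2^kZ^k$, through the randomness of the ticks;
- by $+4\Delta2^k$, at the shift;
- by $-2\Delta2^k$, at its last tick.

Hence phase $0$, once completed, contributes $2\Delta$, and a completed phase $k\ge1$ contributes at least $\Delta2^k$. The phases before phase $k\ge1$ together contribute at least $\Delta2^k$. An unfinished phase $k\ge1$ contributes at least $-\Delta2^k$, and an unfinished phase $0$ at least $0$. This proves (4.5).

Now take $\sigma=+$. Before $T$, let player 1 use $\phi_u(\cdot|i_t,\mu_t)$. Let player 2 play optimally in the matrix game defining $v^+_{m_t}(i_t,\ell_t)$. Put $U_t:=u(i_t,\mu_t)$.

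Up to time $T$, (4.4) shows that $e^{\gamma N_t}(U_t+\zeta)$ is a submartingale and $e^{-\gamma N_t}(1-U_t+\zeta)$ is a supermartingale. It also covers a possible shift at time $0$. Both processes are bounded, so
$$u(i,\lambda)\preceq_{R\gamma}\mathbb EU_T .$$

If the clock has not failed, then $\ell_T\le\mu_T$ and one of the two positions is decided. By (2.1), either $(i_T,\ell_T)\in W_1$ or $(i_T,\mu_T)\in W_2$. In both cases $U_T\le v^+_{m_T}(i_T,\ell_T)$. Since $v^+_{m_t}(i_t,\ell_t)$ is a supermartingale up to $T$, Lemma 4.1 gives
$$\mathbb EU_T\le v_0^+(i,\lambda)+\gamma\zeta .$$
Now (R1) and (R2) yield the second relation of the theorem.

For $\sigma=-$, let player 2 use $\psi_u(\cdot|i_t,\mu_t)$, and let player 1 play optimally in the clock game. Then $e^{-\gamma N_t}(U_t+\zeta)$ is a supermartingale and $e^{\gamma N_t}(1-U_t+\zeta)$ is a submartingale. Hence $\mathbb EU_T\preceq_{R\gamma}u(i,\lambda)$. Without failure we have $\ell_T\ge\mu_T$, and so $v^-_{m_T}(i_T,\ell_T)\le U_T$. The clock value is now a submartingale, so $v^-_0(i,\lambda)\le\mathbb EU_T+\gamma\zeta$. The first relation follows. ∎

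**Remark 4.4.** The clock combines Erlang randomization with a growing mesh, as in the approximate counter of Morris (1978). Lemma 4.2 and the shifts remove the need for slack in the threshold. A related fact for uncontrolled chains with $n$ states is that a hitting time equals $t$ with probability at most $n/t$ (Norris et al., 2017).

## 5. An Algorithm for $\epsilon$-Nash Equilibria

The clock games have polynomially many stages but still exponentially many readings. Following the idea of Halman et al. (2009), we store monotone functions of the reading as step functions. We use one subroutine.

**Problem DG.** Given a finite discounted zero-sum stochastic game with rational data, and an integer $t$ in unary, compute its values within $2^{-t}$.

The auxiliary game (4.3) reduces to DG as follows. Identify the decided states with two absorbing states that have stage rewards $1$ and $0$. Let $\beta:=2^{-R}$ and $c:=\sum_jp(j|i,a,b)f(j,\ell')$. Use normalized discounted payoffs with discount factor $1-\beta$ and stage reward $c$. The next state is chosen by these rules:

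- with probability $(1-q)/(1-\beta)$, move according to $p$;
- otherwise, move to the absorbing state with reward $1$ with probability $c$, and to the other with probability $1-c$.

The Shapley equation of this game is (4.3).

Put $\eta:=\gamma/M$ and $\delta:=\eta\zeta/8$. To *solve* an auxiliary game, compute $\hat x\in[0,1]^S$ within $2^{-R-1}\delta$ of its value $x$, using $O(R+\log(1/\delta))$ binary digits per entry. Then compute optimal mixed actions in the matrices (4.3), with $\hat x$ in place of $x$, by linear programming. These actions lose at most $2^{-R}\delta$ per step, and the expected duration is at most $2^R$. They therefore form $\delta$-optimal stationary strategies.

Finally, let $\Lambda_m:=\lambda^*+\sum_{m'<m}c_{m'}$. This is at most $\Lambda:=\lambda^*+\Delta2^{R+1}$.

---

**Algorithm 1.** Carry out Steps 1–3 for each sign $\sigma$.

**Step 1 (Initialization).** Set $f^\sigma_{MR}:=\mathbf 1_{W_1}$. For every $m$, set $f^\sigma_m(i,\ell):=1$ when $\ell\le0$. Perform Steps 2 and 3 for $m=MR-1,\dots,0$.

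**Step 2 (Partition).** Let $x:=\mathcal S^\sigma_mf^\sigma_{m+1}$, and start from the integer interval $[1,\Lambda_m]$. For a current interval $[\ell_1,\ell_2]$, solve the auxiliary games at its endpoints. Split it into two halves if, for some $i$,
$$\hat x(i,\ell_1)-\hat x(i,\ell_2)>\eta\big(\min\{\hat x(i,\ell_2),1-\hat x(i,\ell_1)\}+\zeta\big).\tag{5.1}$$
Continue until no interval splits. The remaining intervals are the *cells* of stage $m$.

**Step 3 (Table).** If $\sigma=+$, assign $(\hat x(i,\ell_2)-2\delta)^+$ to the cell $[\ell_1,\ell_2]$, and obtain $f_m^+$ by taking running minima from left to right. Store player 1's strategy at $\ell_2$.

If $\sigma=-$, assign $\min\{1,\hat x(i,\ell_1)+2\delta\}$, and obtain $f_m^-$ by taking running maxima from right to left. Store player 2's strategy at $\ell_1$.

**Step 4 (Values).** Output $\underline u:=(f_0^+-\gamma\zeta)^+$ and $\overline u:=\min\{1,f_0^-+\gamma\zeta\}$.

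**Step 5 (Strategies).** Player 1 quits at $\tau^1_*$. He privately runs a clock of sign $+$, starting at stage $0$ with reading $\lambda_0$. Initially and after each tick, if $m<MR$ and $\ell\ge1$, he raises the reading to the right endpoint of its cell. He follows the stored strategy until the next tick. Once $(i_t,\ell_t)$ is decided after this rounding, or $m=MR$, he stops the clock and plays arbitrary actions.

Player 2 does the same with $\tau_*^2$, sign $-$, and left endpoints.

---

By Kuhn's theorem, these privately randomized rules are equivalent to policies in the sense of Section 2.

**Theorem 5.1.** *Let $\mathcal G$ be finite with rational data, normalized as in Section 4. For every state $i$ and $1\le\lambda\le\lambda^*$, the following hold.*

*(a) With $u=u(i,\lambda)$ and $\mathrm{err}:=\epsilon(\min\{u,1-u\}+2^{-s})$,*
$$u-\mathrm{err}\le\underline u(i,\lambda)\le u\le\overline u(i,\lambda)\le u+\mathrm{err}.$$

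*(b) Player 1's strategy in Step 5 guarantees a success probability of at least $\underline u(i,\lambda)$. Player 2's strategy guarantees at most $\overline u(i,\lambda)$. In particular, they form an $\epsilon$-Nash equilibrium.*

*(c) The algorithm is deterministic and calls DG*
$$O(M^2RJ\log\Lambda)=\widetilde O(n^5s^7R^7\epsilon^{-5})$$
*times, where $\widetilde O$ hides powers of $\log(2nsR/\epsilon)$. Each call has at most $n+2$ states, the original action sets, and length polynomial in $|\mathcal G|$, $s$ and $\log(1/\epsilon)$. All other work is polynomial in $|\mathcal G|$, $s$ and $1/\epsilon$.*

*Proof.* The tables are nonincreasing in $\ell$ by construction. Hence so is each function $x$ in Step 2. Write $x_1=x(i,\ell_1)$ and $x_2=x(i,\ell_2)$. On a cell, Step 3 gives
$$x_2-3\delta\le f_m^+\le(x_2-\delta)^+,\qquad\min\{1,x_1+\delta\}\le f^-_m\le x_1+3\delta,\tag{5.2}$$
each for its own sign.

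*Accuracy.* On a cell, (5.1) fails for every $i$. Hence
$$x_1-x_2\le\eta(\min\{x_2,1-x_1\}+\zeta)+3\delta,$$
and (R1) gives $x_1\preceq_{3\eta/2}x_2$. Together with (5.2), this shows that for all readings up to $\Lambda_m$,
$$\mathcal S^+_mf^+_{m+1}\preceq_{2\eta}f_m^+,\qquad f_m^-\preceq_{2\eta}\mathcal S_m^-f^-_{m+1}.$$
The operators preserve $\preceq$. Induction over the $MR$ stages therefore gives $v_0^+\preceq_{2R\gamma}f_0^+$ and $f_0^-\preceq_{2R\gamma}v_0^-$. By Theorem 4.3, Step 4, and $(3R+2)\gamma\le\epsilon/2$,
$$\overline u\preceq_{\epsilon/2}u\preceq_{\epsilon/2}\underline u .$$
Since $e^{\epsilon/2}-1\le\epsilon$, (R4) gives the two outer inequalities of (a).

*Guarantees.* Let $\widetilde E$ be the event that player 1 stops his clock with $(i_t,\ell_t)\in W_1$. We claim that, upon entering stage $m$ at $(j,\ell)$, the conditional probability of $\widetilde E$ is at least $f^+_m(j,\ell)$. This holds even if player 2 sees the clock.

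The claim is clear for $m=MR$. For smaller $m$, the play between the rounding and the next tick is the auxiliary game at $\ell_2$. The stored strategy secures $x(j,\ell_2)-\delta$ in that game. Backward induction and (5.2) prove the claim.

Suppose the clock is in phase $k$ and has not failed. By (4.1), the random ticks have lowered $\ell_t-\lambda_t$ by at most $\sum_{k'=1}^k\Delta2^{k'}$. The corrections $c_m$ have raised it by exactly this amount, and rounding only raises it further. Thus $\ell_t\ge\lambda_t$ until the clock stops, including at stage $MR$.

By (2.1), $\widetilde E$ then implies $E$. Lemma 4.1 gives $\mathbb P(E)\ge f_0^+(i,\lambda)-\gamma\zeta$.

For player 2, rounding only lowers the reading. By (4.2), her clock almost surely stops at a decided position. The same induction shows that it stops in $W_1$ with probability at most $f_0^-(i,\lambda)$. Without failure we have $\ell_t\le\lambda_t$ throughout, so stopping in $W_2$ excludes $E$ by (2.1). Hence $\mathbb P(E)\le f_0^-(i,\lambda)+\gamma\zeta$.

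These guarantees imply the inner inequalities of (a). Since $\mathrm{err}\le\epsilon$, they also prove (b).

*Complexity.* If an interval is split, then for some $i$,
$$x_1-x_2>\tfrac\eta2(\min\{x_2,1-x_1\}+\zeta).$$
So $\sum_j\chi(x(j,\cdot))$ drops on it by at least $\log(1+\eta/2)\ge\eta/4$. Intervals at the same depth of the bisection are disjoint. At most $4V/\eta=4MJ$ of them can therefore be split.

There are $O(\log\Lambda)$ depths and $2MR$ partitions, which gives the stated number of calls. Table entries have $O(R+\log(1/\delta))$ bits at every stage, so the length of the numbers does not accumulate. The remaining work consists of table look-ups and linear programs of polynomial size. ∎

**Corollary 5.2.** *For finite games with rational data, one can compute a number $y$ with*
$$(1-\epsilon)\big(1-u(i,\lambda^*)\big)\le y\le1-u(i,\lambda^*),$$
*together with an $\epsilon$-Nash equilibrium, in time polynomial in $|\mathcal G|$ and $1/\epsilon$, given a subroutine for DG. The total time is polynomial in each of the following cases:*

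*(a) one player has a single action in every state (both may still quit);*

*(b) the number of states is fixed;*

*(c) the game is arbitrary, provided DG is solvable in polynomial time.*

*Proof.* Let $p_{\min}$ be the least positive transition probability, and put $\omega:=p_{\min}/\max_i|B(i)|$. We first show that every positive value of $1-u$ is at least $\omega^n$.

Let $\theta(i)$ be the least integer $\lambda$ with $u(i,\lambda)<1$. Let $d(i)\le n$ be the number of states $j$ with $\theta(j)<\theta(i)$. We prove by induction on $d(i)$ that
$$1-u(i,\theta(i))\ge\omega^{d(i)}.$$
This is clear if $(i,\theta(i))\in W_2$. Otherwise every row $a$ of the matrix in (2.2) has an entry below $1$. So there are $b$ and $j$ with $p(j|i,a,b)>0$ and $\theta(j)\le\theta(i)-r(i,a,b)$. Then $d(j)<d(i)$, and that entry is at most $1-p_{\min}\omega^{d(i)-1}$. Uniform mixing by player 2 completes the induction. Monotonicity extends the bound to all larger thresholds.

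Run Algorithm 1 with accuracy $\epsilon/2$ and $s=1+\lceil n\log_2(1/\omega)\rceil$. By Theorem 5.1(a), the number $y:=1-\overline u(i,\lambda^*)$ has the required property, also when $u=1$.

In case (a), the calls to DG are linear programs. In case (b), they take polynomial time by Hansen et al. (2011), who solve discounted games with a fixed number of states in polynomial time. ∎

A deterministic polynomial-time algorithm for DG is announced in the preprint arXiv:2612.28612. Granting that result, case (c) applies to all finite games. Nothing else in this paper depends on it.

**Remark 5.3.** (a) The dependence on $1/\epsilon$ cannot be made polylogarithmic unless $\mathrm{FP}=\#\mathrm P$. Given integers $c_1,\dots,c_N\ge0$, let a chain pass through $N$ layers and then enter $D$. In layer $l$, it visits a state with reward $1$ or one with reward $1+c_l$, with equal probabilities. Take $g^1=0$ and $g^2=\lambda^*$. Then $2^N(1-u)$ counts the solutions of a knapsack inequality, which is $\#\mathrm P$-hard (Dyer and Frieze, 1988).

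(b) Suppose $S$ is countable, (3.4) holds with $\rho<1$, and the initial law $\nu$ has $\nu(w)<\infty$. Wen et al. (2026, Theorem 5.4) show that an $\epsilon$-Nash equilibrium of the game truncated to $C_N$ extends to an $(\epsilon+18\nu(w)/N)$-Nash equilibrium of $\mathcal G$. Take $N\ge36\nu(w)/\epsilon$. If the truncated game is finite with rational data, Algorithm 1 with accuracy $\epsilon/2$ yields an $\epsilon$-Nash equilibrium of $\mathcal G$ without enumerating its thresholds.

## 6. An Example

**Example 6.1 (An overloaded queue).** We modify the queue of Wen et al. (2026) by giving it a finite buffer and dropping its stability condition. Let $S=\{0,\dots,n\}$ and $D=\{0\}$. From $i\ge1$, the queue shortens by one with probability $p_i^-(a)$ and grows by one with probability $p_i^+(b)$. Otherwise it stays unchanged. Assume that $p_n^+=0$ and
$$p_i^+(b)\ge2p_i^-(a)>0\qquad\text{for }1\le i<n\text{ and all }a,b.$$
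Let the rewards be positive integers, and take $g^2\equiv\lambda^*$.

Under any policies, the conditional drift of $2^{-i_t}$ before absorption is at most $2^{-n}$. A full queue therefore empties within $T$ steps with probability at most $(T+1)2^{-n}$. For integers $1\le\lambda\le\lambda^*$ it follows that
$$1-u(n,\lambda)\le\lambda2^{-n}.$$
Thus the value can fall to $1/2$ only at thresholds of at least $2^{n-1}$. For bounded rewards, enumerating the reachable thresholds then takes time exponential in $n$. For $\lambda^*=2^{O(n)}$ and $s=1$, Algorithm 1 makes a number of calls polynomial in $n$ and $1/\epsilon$.

Now let $n=50$, and suppose each transition probability is known up to a relative error of $10^{-4}$. Under any policies, a full queue stays nonempty for more than $10^{14}$ steps with probability above $0.9$. A bound that adds the errors step by step therefore says nothing at such thresholds. In Theorem 3.2, however,
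$$\log K=50\log\frac{1+10^{-4}}{1-10^{-4}}<0.0101 .$$
Hence the value changes by less than $0.004$ at every threshold, and the unperturbed equilibrium is a $0.008$-Nash equilibrium of the perturbed queue. Moreover, $\log(1/u)$ changes by a factor of at most $1.011$, so the estimate also applies to very small success and risk probabilities.
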